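# THE EXACT BEST RANK-1 APPROXIMATION RATIO OF A REAL THIRD ORDER TENSOR SPACE WITH ONE DIMENSION AT MOST EIGHT

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kong and Meng [Pac. J. Optim., 11 (2015) 323–357] studied the exact best rank-1 approximation ratio of the real $2\times m\times n$ tensor spaces. We determine this ratio for every real $l\times m\times n$ tensor space with $l\le 8$ and arbitrary $m,n$. It equals $1/\sqrt N$, where $N$ is the number of integer triples $0\le i<l$, $0\le j<m$, $0\le k<n$ whose binary sum without carries is zero. For instance, the ratios of the real $5\times5\times5$ and $6\times6\times6$ spaces are $1/\sqrt{19}$ and $1/\sqrt{28}$. The proof combines an inequality for two slices of a tensor with a Borsuk–Ulam theorem. We also show that the ratio of the complex $2\times m\times n$ space, $m\le n$, is at least $\sqrt{3/(2(m+n))}$, with equality if and only if $n\le 2m$ and $3$ divides $m+n$.

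**Key words:** *tensor approximation, spectral norm, best rank-1 approximation ratio, octonions, Stiefel–Whitney classes*

**Mathematics Subject Classification:** *15A69; 15A60; 55R40*

## 1 Introduction

The best rank-1 approximation ratio of a tensor space, introduced under this name by Qi [14], is the smallest quotient of the spectral norm and the Frobenius norm on that space. It controls the convergence of greedy rank-1 algorithms, and its reciprocal is the largest quotient of the nuclear norm and the Frobenius norm [4]. Its order of magnitude is known for tensors of fixed order [9, 11], but most exact values are not; see the account in [2].

Kong and Meng [8] obtained the values $1/\sqrt{2m}$ for the real $2\times m\times n$ spaces with $m\le n$ and $m$ even, and $1/\sqrt{2n-1}$ for the real $2\times n\times n$ spaces with $n$ odd. Their formula for odd $m<n$ is incorrect, as noted in [11]. Kühn and Peetre [10] had treated all real third order spaces with dimensions at most four except $3\times3\times3$, which was settled by Agrachev, Kozhasov and Uschmajew [1]. Li, Nakatsukasa, Soma and Uschmajew [11] proved that, for $l\le m\le n$, the elementary lower bound $1/\sqrt{lm}$ is attained over $\mathbb R$ exactly when there is a sums of squares formula of size $[l,m,n]$. Pellegrino and Raposo [13] recently studied the corresponding equality problem for tensors with entries $\pm1$. When no such formula exists, the only real third order values that we know in the literature are those for $2\times n\times n$ and $3\times3\times3$. Table 1.1 collects the earlier results.

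In this paper we find the ratio of every real third order space having one dimension at most eight. Let $\oplus$ denote binary addition without carries, and put

$$N(l,m,n)=\#\{(i,j,k):\ 0\le i<l,\ 0\le j<m,\ 0\le k<n,\ i\oplus j\oplus k=0\}.$$

Our main result, Theorem 3.7, states that the ratio is $1/\sqrt{N(l,m,n)}$ when $l\le8$. We also prove a lower bound for the complex $2\times m\times n$ spaces and determine when it is attained. Table 1.2 lists these results.

Table 1.1 Earlier exact values for third order spaces ($l\le m\le n$)

| tensor spaces | ratio |
|---|---|
| real $2\times m\times n$, $m$ even | $1/\sqrt{2m}$ [8] |
| real $2\times n\times n$, $n$ odd | $1/\sqrt{2n-1}$ [8] |
| real $3\times3\times3$ | $1/\sqrt7$ [1] |
| real $l\times m\times n$, if a formula of size $[l,m,n]$ exists | $1/\sqrt{lm}$ [10, 11] |
| complex $2\times2\times2$ | $2/3$ [3] |
| complex $l\times m\times n$, $n\ge lm$ | $1/\sqrt{lm}$ [11] |

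Table 1.2 Results of this paper

| tensor spaces | ratio |
|---|---|
| real $l\times m\times n$, $l\le8$, all $m,n$ | $1/\sqrt{N(l,m,n)}$ |
| real $n\times n\times n$, $n=5,6,7$ | $1/\sqrt{19},\ 1/\sqrt{28},\ 1/\sqrt{43}$ |
| complex $2\times m\times n$, $m\le n\le2m$, $3\mid m+n$ | $\sqrt{3/(2(m+n))}$ |
| complex $2\times m\times n$, all other $m\le n$ | $>\sqrt{3/(2(m+n))}$ |

Several ingredients are classical. Octonion multiplication was used for this problem in [10, 11], and tables built on $\oplus$ are standard in the theory of sums of squares [15]. Forcing a singular slice by mod 2 cohomology is Hopf's method [7]. Our determinants are mod 2 relatives of the degeneracy classes in [6], though we compute them directly. For the real theorem, the new steps are an inequality for two slices (Lemma 3.1) and the argument that places suitable pairs of slices in every tensor (Lemmas 3.4–3.6).

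As in [8], tensors are underlined, and matrices and vectors are bold. We write $\mathbb V_{\mathbb F}(3;l,m,n)=\mathbb F^l\otimes\mathbb F^m\otimes\mathbb F^n$ for $\mathbb F=\mathbb R$ or $\mathbb C$.

Section 2 contains the definitions and the topological tool. Section 3 treats real spaces, Section 4 treats complex spaces, and Section 5 states what remains open.

## 2 Preliminaries

Write $\underline A=[\mathbf A_1|\cdots|\mathbf A_l]\in\mathbb V_{\mathbb F}(3;l,m,n)$ with $m\times n$ slices $\mathbf A_i$, and put $\mathbf A(\mathbf x)=\sum_i x_i\mathbf A_i$. The spectral norm of $\underline A$ and the ratio of the space are

$$\sigma_{\mathbb F}(\underline A)=\max_{\mathbf x\in\mathbb F^l,\ \|\mathbf x\|=1}\|\mathbf A(\mathbf x)\|_2,\qquad \mathrm{App}(\mathbb V_{\mathbb F}(3;l,m,n))=\min_{\underline A\ne\underline 0}\frac{\sigma_{\mathbb F}(\underline A)}{\|\underline A\|_F}.$$

The ratio is symmetric in $l,m,n$. We call $\underline A$ *contractive* if $\sigma_{\mathbb F}(\underline A)\le1$. Then

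$$\Phi_{\mathbb F}(l,m,n):=\mathrm{App}(\mathbb V_{\mathbb F}(3;l,m,n))^{-2}=\max\{\|\underline A\|_F^2:\ \underline A\text{ is contractive}\}.$$

Subtensors of contractive tensors are contractive. So are their slicewise block diagonal sums.

**Definition 2.1.** The *slice spectrum* $\mu_1\ge\cdots\ge\mu_l$ of a real tensor $\underline A$ consists of the eigenvalues of the Gram matrix $(\langle\mathbf A_i,\mathbf A_j\rangle)$.

An orthogonal change of basis in $\mathbb R^l$ preserves both norms, so we always assume that the Gram matrix is $\mathrm{diag}(\mu_1,\dots,\mu_l)$. Identify $\mathbb R^i$ with the span of the first $i$ coordinate vectors of $\mathbb R^l$. Then

$$\|\underline A\|_F^2=\sum_{i=1}^l\mu_i,\qquad \|\mathbf A(\mathbf x)\|_F^2\ge\mu_i\quad\text{for every unit }\mathbf x\in\mathbb R^i.\tag{2.1}$$

If $\underline A$ is contractive, then $\mu_i\le m$ for all $i$.

We need the following well-known form of the Borsuk–Ulam theorem (see [5]). Consider a continuous real function on $S^{d_1-1}\times\cdots\times S^{d_p-1}$ that is odd or even in each of its $p$ arguments. Its *parity form* is $\sum t_\alpha\in\mathbb F_2[t_1,\dots,t_p]$, summed over the arguments in which it is odd.

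**Lemma 2.2.** *Finitely many such functions have a common zero if the product of their parity forms does not lie in the ideal $(t_1^{d_1},\dots,t_p^{d_p})$.*

*Proof.* The mod 2 cohomology ring of $\prod_\alpha\mathbb{RP}^{d_\alpha-1}$ is $\mathbb F_2[t_1,\dots,t_p]/(t_1^{d_1},\dots,t_p^{d_p})$. Each function is a section of a line bundle whose first Stiefel–Whitney class is its parity form. If there is no common zero, the sum of these bundles has a nowhere vanishing section. Its top Stiefel–Whitney class, which is the product of the forms, is then zero [12, §4]. □

## 3 Determining the Ratio of a Real Tensor Space

We bound the slice spectrum of a contractive tensor one or two terms at a time. The first subsection proves the inequality for two slices. The second finds slices to which it applies. The third adds up the resulting bounds.

### 3.1 An inequality for two slices

**Lemma 3.1.** *Let $[\mathbf A|\mathbf B]\in\mathbb V_{\mathbb R}(3;2,m,n)$ be contractive. Let $W\subseteq\mathbb R^m$ and $V\subseteq\mathbb R^n$ be subspaces of dimensions $w$ and $k$ such that*

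$$\mathbf u^T(\mathbf A\mathbf B^T-\mathbf B\mathbf A^T)\mathbf u'=0,\qquad \mathbf u^T\mathbf A\mathbf v=\mathbf u^T\mathbf B\mathbf v=0\qquad(\mathbf u,\mathbf u'\in W,\ \mathbf v\in V).$$

*Then*

$$\|\mathbf A\|_F^2+\|\mathbf B\|_F^2\le2(m-w)+n-k.$$

*If moreover $\mathbf A^T\mathbf u_0=\mathbf 0$ for a unit vector $\mathbf u_0\perp W$, the right side can be lowered by $1$.*

*Proof.* Put $E=V^\perp$. Define $\boldsymbol\Gamma\mathbf u=(\mathbf A^T\mathbf u,\mathbf B^T\mathbf u)$ and $\mathbf J(\mathbf p,\mathbf q)=(-\mathbf q,\mathbf p)$. The hypotheses say that $\boldsymbol\Gamma W\subseteq E\times E$ and $\mathbf J\boldsymbol\Gamma W\perp\boldsymbol\Gamma W$.

Let $\Lambda\subseteq E\times E$ be a maximal subspace that contains $\boldsymbol\Gamma W$ and satisfies $\mathbf J\Lambda\perp\Lambda$. A vector of $E\times E$ orthogonal to both $\Lambda$ and $\mathbf J\Lambda$ could be added to $\Lambda$. Hence $E\times E$ is the orthogonal sum of $\Lambda$ and $\mathbf J\Lambda$, and $\dim\Lambda=n-k$.

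The reflection of $E\times E$ that fixes $\Lambda$ and negates $\mathbf J\Lambda$ is symmetric and anticommutes with $\mathbf J$. It therefore has the form

$$\begin{bmatrix}\mathbf X&\mathbf Y\\ \mathbf Y&-\mathbf X\end{bmatrix}$$

with $\mathbf X,\mathbf Y$ symmetric. Its square is the identity, so $\mathbf X\mathbf Y=\mathbf Y\mathbf X$ and $\mathbf X^2+\mathbf Y^2=\mathbf I$. Thus $E$ has an orthonormal basis $(\mathbf v_t)$ with $\mathbf X\mathbf v_t=\cos(2\theta_t)\mathbf v_t$ and $\mathbf Y\mathbf v_t=\sin(2\theta_t)\mathbf v_t$. The vectors $(\cos\theta_t\,\mathbf v_t,\ \sin\theta_t\,\mathbf v_t)$ are fixed by the reflection, so they form an orthonormal basis of $\Lambda$.

Let $\mathbf P$ be the orthogonal projection of $\mathbb R^n\times\mathbb R^n$ onto $\Lambda$. By contractivity,

$$\|\mathbf P\boldsymbol\Gamma\|_F^2=\sum_{t=1}^{n-k}\|(\cos\theta_t\,\mathbf A+\sin\theta_t\,\mathbf B)\mathbf v_t\|^2\le n-k.$$

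The map $(\mathbf I-\mathbf P)\boldsymbol\Gamma$ vanishes on $W$. Summing over an orthonormal basis of $W^\perp$, we get

$$\|(\mathbf I-\mathbf P)\boldsymbol\Gamma\|_F^2\le\sum_{\mathbf u}\big(\|\mathbf A^T\mathbf u\|^2+\|\mathbf B^T\mathbf u\|^2\big)\le2(m-w).$$

If $\mathbf u_0$ exists, we include it in this basis and gain $1$. Adding the two estimates proves the lemma. □

### 3.2 Bounds for the slice spectrum

In this subsection $\underline A\in\mathbb V_{\mathbb R}(3;l,m,n)$ is contractive and $m\le n$. All polynomials have characteristic two. We begin with the bounds given by Hopf's method.

**Lemma 3.2.** *Let $d=n-m$.*

(i) *If $\binom n{d+1}$ is odd, then $\mu_i\le m-1$ for $d+2\le i\le l$.*

(ii) *If $m\ge2$ and $\binom n{d+2}^2+\binom n{d+1}\binom n{d+3}$ is odd, then $\mu_i\le m-2$ for $2d+5\le i\le l$.*

*Proof.* For $c=1,2$, we seek a unit $\mathbf x\in\mathbb R^i$ and orthonormal $\mathbf u_1,\dots,\mathbf u_c\in\mathbb R^m$ with $\mathbf A(\mathbf x)^T\mathbf u_\alpha=\mathbf 0$. Then (2.1) gives $\mu_i\le\|\mathbf A(\mathbf x)\|_F^2\le m-c$.

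Attach the variable $a$ to $\mathbf x$ and $\omega_\alpha$ to $\mathbf u_\alpha$. For $c=1$ the product of the parity forms is $(a+\omega_1)^n$. For $c=2$ it is $(\omega_1+\omega_2)(a+\omega_1)^n(a+\omega_2)^n$. The numbers in (i) and (ii) are the coefficients of $a^{d+1}\omega_1^{m-1}$ and $a^{2d+4}\omega_1^{m-1}\omega_2^{m-2}$, respectively. Lemma 2.2 applies. □

To treat two slices, put $\lambda=a+b$ and $\varphi(t)=t^2+\lambda t$. Note that $\varphi$ is additive. For integers $w,k\ge0$ and $\varepsilon\in\{0,1\}$, define

$$f=\prod_{\alpha<\beta}\big(\varphi(\omega_\alpha)+\varphi(\omega_\beta)\big)\prod_{\gamma<\delta}(\eta_\gamma+\eta_\delta)\prod_{\alpha,\gamma}\big(\varphi(\omega_\alpha)+\varphi(\eta_\gamma+a)\big)\cdot\Big[(a+\xi)^n\prod_\alpha(\xi+\omega_\alpha)\Big]^\varepsilon .$$

Here $1\le\alpha,\beta\le w$ and $1\le\gamma,\delta\le k$. The variable $\xi$ is omitted when $\varepsilon=0$.

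**Definition 3.3.** A pair $(i,j)$ is *admissible* for $(m,n;w,k,\varepsilon)$ if

$$\lambda f\notin(a^i,\ b^j,\ \omega_1^m,\dots,\omega_w^m,\ \xi^m,\ \eta_1^n,\dots,\eta_k^n).$$

Increasing $i$ or $j$ preserves admissibility.

**Lemma 3.4.** *If $i,j\le l$ and $(i,j)$ is admissible for $(m,n;w,k,\varepsilon)$, then*

$$\mu_i+\mu_j\le2(m-w)+n-k-\varepsilon.$$

*Proof.* The unknowns are unit vectors $\mathbf x\in\mathbb R^i$, $\mathbf y\in\mathbb R^j$, $\mathbf u_\alpha\in\mathbb R^m$ and $\mathbf v_\gamma\in\mathbb R^n$. We attach to them the variables $a,b,\omega_\alpha,\eta_\gamma$. Write $\mathbf A=\mathbf A(\mathbf x)$ and $\mathbf B=\mathbf A(\mathbf y)$, and consider the following equations.

| equations | product of their parity forms |
|---|---|
| $\mathbf x^T\mathbf y=0$ | $\lambda$ |
| $\mathbf u_\alpha^T\mathbf u_\beta=\mathbf u_\alpha^T(\mathbf A\mathbf B^T-\mathbf B\mathbf A^T)\mathbf u_\beta=0$, $\alpha<\beta$ | $(\omega_\alpha+\omega_\beta)(\omega_\alpha+\omega_\beta+\lambda)=\varphi(\omega_\alpha)+\varphi(\omega_\beta)$ |
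| $\mathbf v_\gamma^T\mathbf v_\delta=0$, $\gamma<\delta$ | $\eta_\gamma+\eta_\delta$ |
| $\mathbf u_\alpha^T\mathbf A\mathbf v_\gamma=\mathbf u_\alpha^T\mathbf B\mathbf v_\gamma=0$ | $(\omega_\alpha+\eta_\gamma+a)(\omega_\alpha+\eta_\gamma+b)=\varphi(\omega_\alpha)+\varphi(\eta_\gamma+a)$ |

If $\varepsilon=1$, add a unit vector $\mathbf u_0\in\mathbb R^m$ with variable $\xi$, and the equations $\mathbf A^T\mathbf u_0=\mathbf 0$ and $\mathbf u_0^T\mathbf u_\alpha=0$ for $1\le\alpha\le w$.

The product of all parity forms is $\lambda f$, so Lemma 2.2 gives a solution. Since $\mathbf x,\mathbf y$ are orthonormal, $[\mathbf A|\mathbf B]$ is contractive. Since $\mathbf A\mathbf B^T-\mathbf B\mathbf A^T$ is skew-symmetric, the spans of $\mathbf u_1,\dots,\mathbf u_w$ and of $\mathbf v_1,\dots,\mathbf v_k$ satisfy the hypotheses of Lemma 3.1. That lemma and (2.1) give the bound. □

The next lemma reduces the check of admissibility to small dimensions.

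**Lemma 3.5.** *Let $i,j\le8$. If $(i,j)$ is admissible for $(m,n;w,k,\varepsilon)$, then it is admissible for $(m+8,n+8;w+4,k,\varepsilon)$.*

*Proof.* Let $K$ be the quotient of $\mathbb F_2[a,b]/(a^i,b^j)$ by the annihilator of $\lambda$. Let $S$ be the polynomial ring over $K$ in the $\omega_\alpha$, the $\eta_\gamma$ and $\xi$. Admissibility means that

$$f\notin(\omega_\alpha^m,\xi^m,\eta_\gamma^n)\quad\text{in }S.\tag{3.1}$$

In $K$ we have $a^8=0$. We also have $\lambda^7=0$, because $\lambda^8=a^8+b^8\in(a^i,b^j)$. Put $\Theta(z)=z^4+\lambda^4z^2+\lambda^6z$. Direct expansion gives

$$\Theta(\varphi(t))=t^8+\lambda^7t=t^8,\qquad \Theta(\varphi(t+a))=t^8.\tag{3.2}$$

Let $f'$ be the polynomial for the larger parameters, and call its four additional $\omega$-variables $\tau_1,\dots,\tau_4$. Put

$$g(z)=\prod_{\alpha=1}^w\big(z+\varphi(\omega_\alpha)\big)\prod_{\gamma=1}^k\big(z+\varphi(\eta_\gamma+a)\big).$$

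The Vandermonde formula and the identity $(a+\xi)^8=\xi^8$ give

$$f'=f\,\xi^{8\varepsilon}\det\Big[(\xi+\tau_\nu)^\varepsilon\,g(\varphi(\tau_\nu))\,\varphi(\tau_\nu)^e\Big]_{1\le\nu\le4,\ 0\le e\le3}.\tag{3.3}$$

The elements $\varphi(\tau)^c$ and $\tau\varphi(\tau)^c$, $0\le c\le3$, form an $S$-basis of $S[\tau]/(\tau^8)$. Let $L_c:S[\tau]\to S$ reduce modulo $\tau^8$ and take the coefficient of $\tau^\varepsilon\varphi(\tau)^c$. By (3.2), for every $h\in S[z]$,

$$L_c\big((\xi+\tau)^\varepsilon h(\varphi(\tau))\big)=\text{the coefficient of }z^c\text{ in }(h\bmod\Theta).$$

Apply $L_{\nu-1}$ in the variable $\tau_\nu$ for $\nu=1,\dots,4$. The determinant in (3.3) becomes the determinant of multiplication by $g$ on $S[z]/(\Theta)$. For $u\in S$, multiplication by $z+u$ has determinant $\Theta(u)$. Hence, by (3.2), the image of $f'$ is

$$f\,\xi^{8\varepsilon}\prod_\alpha\omega_\alpha^8\prod_\gamma\eta_\gamma^8.$$

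By (3.1), this lies outside $(\omega_\alpha^{m+8},\xi^{m+8},\eta_\gamma^{n+8})$. The map we applied is $S$-linear and kills all multiples of each $\tau_\nu^8$. Therefore $f'\notin(\tau_\nu^{m+8},\omega_\alpha^{m+8},\xi^{m+8},\eta_\gamma^{n+8})$, as required. □

Put $\pi=ab$ and $\rho=a^2+ab+b^2$, so that $\rho^2=\lambda^4+\pi^2$.

Table 3.1 Admissible pairs, with $\Delta=2(r-w)+s-k-\varepsilon$

| $(r,s)$ | $w,k,\varepsilon$ | $G$ | pairs $(i,j)$ | $\Delta$ |
|---|---|---|---|---|
| $(2,2)$ | $2,0,0$ | $\lambda^2$ | $(1,3)$ | 2 |
| $(2,3)$ | $2,1,0$ | $\lambda^4$ | $(1,5)$ | 2 |
| $(2,4)$ | $2,2,0$ | $\lambda^6$ | $(1,7),(3,5)$ | 2 |
| $(2,5)$ | $2,3,0$ | $\lambda^4\pi^2$ | $(3,7)$ | 2 |
| $(2,6)$ | $2,4,0$ | $\lambda^2\pi^4$ | $(5,7)$ | 2 |
| $(3,3)$ | $3,0,0$ | $\lambda^4$ | $(1,5)$ | 3 |
| $(3,3)$ | $3,1,0$ | $\lambda^4\pi\rho$ | $(2,8),(3,7),(4,6)$ | 2 |
| $(3,4)$ | $3,1,0$ | $\lambda^7$ | $i+j=9$ | 3 |
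| $(3,5)$ | $3,1,0$ | $\lambda^4\rho$ | $(1,7),(2,6),(3,5)$ | 4 |
| $(3,5)$ | $3,2,0$ | $\lambda^4\pi^3$ | $(4,8)$ | 3 |
| $(3,6)$ | $3,2,0$ | $\lambda^4\pi^2$ | $(3,7)$ | 4 |
| $(4,s)$, $s=4,5,6$ | $4,0,0$ | $\lambda^7$ | $i+j=9$ | $s$ |
| $(5,s)$, $s=5,6$ | $4,0,0$ | $\lambda^4$ | $(1,5)$ | $s+2$ |
| $(5,5)$ | $4,0,1$ | $\lambda^4\pi\rho$ | $(2,8),(3,7),(4,6)$ | 6 |
| $(6,6)$ | $4,0,0$ | $\lambda^2$ | $(1,3)$ | 10 |

**Lemma 3.6.** *Let $m=8q+r$ and $n=8q+s$ with $q\ge0$. For each pair $(i,j)$ in a row of Table 3.1 belonging to $(r,s)$,*

$$\mu_{i'}+\mu_{j'}\le16q+\Delta\qquad\text{whenever } i\le i'\le l,\ \ j\le j'\le l.$$

*Proof.* By Lemmas 3.4 and 3.5, it suffices to show that each listed pair is admissible for $(r,s;w,k,\varepsilon)$. We choose a monomial whose exponents are less than $r$ in the $\omega_\alpha$ and $\xi$, and less than $s$ in the $\eta_\gamma$. We show that its coefficient in $\lambda f$ is $G$ modulo $(a^8,b^8)$. This suffices, because $G$ contains $a^{i-1}b^{j-1}$ for each listed pair, as one sees from

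$$\lambda^2=a^2+b^2,\qquad \lambda^4=a^4+b^4,\qquad \lambda^6=\sum_{t=0}^3a^{2t}b^{6-2t},\qquad \lambda^7=\sum_{t=0}^7a^tb^{7-t}.$$

(I) Let $r\le4$, so that $w=r$ and $\varepsilon=0$. The part of $\lambda f$ of lowest total degree in the $\omega_\alpha$ is

$$\lambda^{1+\binom r2}\prod_{\alpha<\beta}(\omega_\alpha+\omega_\beta)\prod_{\gamma<\delta}(\eta_\gamma+\eta_\delta)\prod_\gamma\big((\eta_\gamma+a)(\eta_\gamma+b)\big)^r.$$

Let $c_t$ be the homogeneous part of degree $t$ of $(1+a)^r(1+b)^r$, with $c_t=0$ for $t<0$. Write $\prod_{\gamma<\delta}(\eta_\gamma+\eta_\delta)=\det[\eta_\gamma^{k-\delta}]$. Then the coefficient of $\prod_\alpha\omega_\alpha^{\alpha-1}\prod_\gamma\eta_\gamma^{s-\gamma}$ is

$$\lambda^{1+\binom r2}D,\qquad D=\det\big[c_{2r-s+k+\gamma-\delta}\big]_{1\le\gamma,\delta\le k},$$

where $D=1$ if $k=0$. This settles all rows with $r\le4$ and $k=0$.

For $r=2$, the nonzero $c_t$ are $c_0=1$, $c_2=\lambda^2$ and $c_4=\pi^2$. Here $k=s-2$, so $D=\det[c_{2+\gamma-\delta}]$. For $k=1,2,3,4$ we obtain

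$$D=\lambda^2,\qquad\lambda^4,\qquad\lambda^2(\lambda^4+\pi^2),\qquad(\lambda^4+\pi^2)^2.$$

For $r=3$, we have $c_1=\lambda$, $c_2=\rho$, $c_3=\lambda^3$ and $c_4=\pi\rho$. With $k=1$ and $s=3,4,5$, we obtain $D=\pi\rho,\ \lambda^3,\ \rho$. With $k=2$ and $s=5,6$, we obtain respectively

$$D=c_3^2+c_2c_4=\lambda^6+\pi\lambda^4+\pi^3,\qquad D=c_2^2+c_1c_3=\pi^2.$$

Multiplying by $\lambda^{1+\binom r2}$ and using $\lambda^8\equiv0$ gives the listed $G$.

(II) Let $r\in\{5,6\}$ and $\varepsilon=0$. Then $f=\det[\varphi(\omega_\alpha)^e]_{1\le\alpha\le4,\ 0\le e\le3}$, where

$$\varphi(\omega)^2=\omega^4+\lambda^2\omega^2,\qquad \varphi(\omega)^3=\omega^6+\lambda\omega^5+\lambda^2\omega^4+\lambda^3\omega^3.$$

The coefficient of $\omega_2^2\omega_3^3\omega_4^4$ in $f$ is $\lambda^3$, which handles $r=5$. The coefficient of $\omega_2^2\omega_3^4\omega_4^5$ is $\lambda$, which handles $r=6$.

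(III) Let $r=s=5$ and $\varepsilon=1$. Then $f=(a+\xi)^5\det[(\xi+\omega_\alpha)\varphi(\omega_\alpha)^e]$. The coefficient of $\omega_1\omega_2^2\omega_3^3\omega_4^4$ in the determinant is

$$\det\begin{bmatrix}1&0&0&0\\ \xi\lambda&\xi+\lambda&1&0\\ 0&\xi\lambda^2&\lambda^2&\xi\\ 0&0&\xi\lambda^3&\xi\lambda^2+\lambda^3\end{bmatrix}=\lambda^3(\xi+\lambda)^3.$$

The coefficient of $\xi^4$ in $(a+\xi)^5(\xi+\lambda)^3$ is $a^4+a\lambda^3=\pi\rho$. Hence $G=\lambda^4\pi\rho$. □

### 3.3 The exact value of the ratio

**Theorem 3.7.** *For $1\le l\le8$ and all positive integers $m,n$,*

$$\mathrm{App}(\mathbb V_{\mathbb R}(3;l,m,n))=\frac1{\sqrt{N(l,m,n)}}.$$

*Proof.* We first construct a contractive tensor of squared norm $N(l,m,n)$. The octonions have a multiplicative norm and an orthonormal basis $\mathbf e_0,\dots,\mathbf e_7$ with $\mathbf e_i\mathbf e_j=\pm\mathbf e_{i\oplus j}$. Thus the matrices of left multiplication by $\mathbf e_0,\dots,\mathbf e_{l-1}$ form a contractive $l\times8\times8$ tensor. Take a block diagonal sum of sufficiently many copies, and keep the first $m$ rows and $n$ columns. With indices starting at $0$, the entry $(i,j,k)$ is $\pm1$ if $i\oplus j\oplus k=0$, and is $0$ otherwise. Hence $\Phi_{\mathbb R}(l,m,n)\ge N(l,m,n)$.

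For the converse, let $\underline A$ be contractive. By symmetry, assume $m\le n$. Write $m=8q+r$ with $1\le r\le8$, and put $s=n-8q$. If $s\ge8$, then $N(l,m,n)=lm\ge\|\underline A\|_F^2$. We may therefore assume $1\le r\le s\le7$. Counting block by block gives

$$N(l,m,n)=\sum_{i=1}^l(8q+p_i),\qquad p_i=\#\{t:\ 0\le t<r,\ (i-1)\oplus t<s\}.$$

Table 3.2 lists the $p_i$ for all 28 choices of $(r,s)$. Each row also gives disjoint pairs of indices, where $ij$ stands for $(i,j)$.

Table 3.2 The numbers $p_i$ and the bounds used for them

| $(r,s)$ | $p_1,\dots,p_8$ | pairs | Lemma 3.2(i) | Lemma 3.2(ii) |
|---|---|---|---|---|
| $(1,s)$, $s\le6$ | $1$ for $i\le s$, then $0$ | | $i\ge s+1$ | |
| $(r,7)$ | $r$ for $i\le8-r$, then $r-1$ | | $i\ge9-r$ | |
| $(2,2)$ | 2,2,0,0,0,0,0,0 | 13, 24 | | 5,6,7,8 |
| $(2,3)$ | 2,2,1,1,0,0,0,0 | 15, 26 | 3,4 | 7,8 |
| $(2,4)$ | 2,2,2,2,0,0,0,0 | 18, 27, 36, 45 | | |
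| $(2,5)$ | 2,2,2,2,1,1,0,0 | 37, 48 | 5,6 | |
| $(2,6)$ | 2,2,2,2,2,2,0,0 | 57, 68 | | |
| $(3,3)$ | 3,2,2,2,0,0,0,0 | 15, 28, 37, 46 | 2,3,4 | |
| $(3,4)$ | 3,3,3,3,0,0,0,0 | 18, 27, 36, 45 | | |
| $(3,5)$ | 3,3,3,3,1,1,1,0 | 17, 26, 35, 48 | | |
| $(3,6)$ | 3,3,3,3,2,2,1,1 | 37, 48 | 5,6 | |
| $(4,s)$, $s=4,5,6$ | $4$ for $i\le4$, then $s-4$ | 18, 27, 36, 45 | | |
| $(5,5)$ | 5,4,4,4,2,2,2,2 | 15, 28, 37, 46 | 2,3,4 | |
| $(5,6)$ | 5,5,4,4,3,3,3,3 | 15, 26 | 3,4 | 7,8 |
| $(6,6)$ | 6,6,4,4,4,4,4,4 | 13, 24 | | 5,6,7,8 |

Each row has two properties.

(a) If $(i,j)$ is a listed pair and $j\le l$, then $\mu_i+\mu_j\le16q+p_i+p_j$. This is Lemma 3.6, since $p_i+p_j$ equals the corresponding $\Delta$ in Table 3.1.

(b) If $i\le l$ is not the larger member of a listed pair, then $\mu_i\le8q+p_i$.

To verify (b), note that for $p_i=r$ it is just $\mu_i\le m$. Every other such index appears in one of the last two columns. It has $p_i=r-1$ or $p_i=r-2$, respectively, and it lies in the range required by Lemma 3.2. For the parity conditions of that lemma, use $\binom ne\equiv\binom se\pmod 2$ for $e\le7$. With $s$ in place of $n$, the numbers in part (i) are, in the order of the rows,

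$$1,\quad\tbinom7{8-r},\quad3,\quad5,\quad3,\quad15,\quad5,\quad15,$$

and those in part (ii) are $1,\ 1,\ 625,\ 345$. All are odd, so (b) holds.

Apply (a) to the listed pairs contained in $\{1,\dots,l\}$, and (b) to the remaining indices of this set. Summing and using (2.1), we get

$$\|\underline A\|_F^2=\sum_{i=1}^l\mu_i\le\sum_{i=1}^l(8q+p_i)=N(l,m,n).\qquad\square$$

The rows with $r=s$ give a closed formula for square slices. We write $t_+=\max(t,0)$.

**Corollary 3.8.** *For $1\le l\le8$, we have $\mathrm{App}(\mathbb V_{\mathbb R}(3;l,n,n))=1/\sqrt{ln-\delta}$, where*

$$\delta=\begin{cases}0,&n\equiv0\pmod 8,\\ l-1,&n\equiv\pm1\pmod 8,\\ 2(l-2)_+,&n\equiv\pm2\pmod 8,\\ l-1+2(l-4)_+,&n\equiv\pm3\pmod 8,\\ 4(l-4)_+,&n\equiv4\pmod 8.\end{cases}$$

*In particular, the ratios of the real $n\times n\times n$ spaces for $n=5,6,7$ are $1/\sqrt{19}$, $1/\sqrt{28}$ and $1/\sqrt{43}$.*

**Remark 3.9.** For $m\le n$, the number $N(2,m,n)$ equals $2m$, except that it equals $2m-1$ when $m=n$ is odd. Thus the case $l=2$ is the corrected form of Theorems 3.7 and 3.11 of [8]. The value $N(3,3,3)=7$ recovers the ratio found in [1].

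**Remark 3.10.** The formula does not extend to $l=10$. We have $N(10,16,16)=160$, but the Hurwitz–Radon theorem excludes a sums of squares formula of size $[10,16,16]$. The criterion of [11] recalled in Section 1 then gives $\Phi_{\mathbb R}(10,16,16)<160$.

## 4 Estimating the Ratio of a Complex $2\times m\times n$ Tensor Space

For $m\le n$, the general lower bound for the complex $2\times m\times n$ space is $1/\sqrt{2m}$. It is attained exactly when $n\ge2m$, apart from the trivial case $m=n=1$, where it also fails to be attained [11]. We now improve it throughout the range $n<2m$.

**Lemma 4.1.** *Let $[\mathbf A|\mathbf B]\in\mathbb V_{\mathbb C}(3;2,m,n)$ be contractive, with $m\le n$. Then*

$$2\|\mathbf A\|_F^2+\|\mathbf B\|_F^2\le m+n.$$

*If equality holds, then $\|\mathbf A\|_F^2$ is an integer.*

*Proof.* Apply the singular value decomposition to $\mathbf A$, and append $n-m$ zero rows to both matrices. We may then assume that $\mathbf A=\mathrm{diag}(\sigma_1,\dots,\sigma_n)$ with $0\le\sigma_k\le1$. For $k>m$, both $\sigma_k$ and the $k$th row of $\mathbf B=(b_{jk})$ vanish. Put $M_{jk}=|b_{jk}|^2+|b_{kj}|^2$ and $d_k=1-\sigma_k^2$.

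For $0\le c<1$ and $|z|=1$, let

$$\mathbf P=\begin{bmatrix}\mathbf I&-c\mathbf A\\-c\mathbf A&\mathbf I\end{bmatrix},\qquad \mathbf H=\sqrt{1-c^2}\begin{bmatrix}\mathbf 0&z\mathbf B\\ \bar z\mathbf B^*&\mathbf 0\end{bmatrix}.$$

Then $\mathbf P$ is positive definite, and contractivity gives $\mathbf P\pm\mathbf H\succeq0$. So $\mathbf P^{-1/2}\mathbf H\mathbf P^{-1/2}$ is a Hermitian contraction, and therefore $\mathbf H\mathbf P^{-1}\mathbf H\preceq\mathbf P$.

Evaluate this inequality at the vector $(\mathbf e_k,\mathbf e_k)$, and average over $z=1$ and $z=\sqrt{-1}$. The terms from the off-diagonal blocks of $\mathbf P^{-1}$ carry the factors $z^2$ and $\bar z^2$, so they cancel. Both diagonal blocks equal $(\mathbf I-c^2\mathbf A^2)^{-1}$. We obtain

$$\sum_j\frac{(1-c^2)M_{jk}}{1-c^2\sigma_j^2}\le2(1-c\sigma_k).\tag{4.1}$$

Letting $c\to1$ gives

$$\sum_{j:\ \sigma_j=1}M_{jk}\le2(1-\sigma_k).\tag{4.2}$$

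In particular, $M_{jk}=0$ when $\sigma_j=\sigma_k=1$. Set $S_{jk}=0$ in that case, and $S_{jk}=M_{jk}/(1-\sigma_j^2\sigma_k^2)$ otherwise. Put $S_k=\sum_jS_{jk}$.

If $\sigma_k<1$, then (4.1) with $c=\sigma_k$ gives $S_k\le2$. If $k>m$, then $S_k=\|\mathbf B\mathbf e_k\|^2\le1$. Since $1-\sigma_j^2\sigma_k^2=d_j+d_k-d_jd_k$, it follows that

$$\|\mathbf B\|_F^2=\frac12\sum_{j,k}M_{jk}=\sum_kd_kS_k-\frac12\sum_{j,k}d_jd_kS_{jk}\le2\sum_{k\le m}d_k+(n-m).$$

The last expression equals $m+n-2\|\mathbf A\|_F^2$, which proves the inequality.

Suppose that equality holds, and let $k\le m$ with $\sigma_k<1$. Then $S_k=2$, and $S_{jk}=0$ whenever $\sigma_j<1$. The left side of (4.2) is therefore $2(1-\sigma_k^2)$, which forces $\sigma_k=0$. So every $\sigma_k$ is $0$ or $1$. □

**Theorem 4.2.** *For $m\le n$,*

$$\mathrm{App}(\mathbb V_{\mathbb C}(3;2,m,n))\ge\sqrt{\frac3{2(m+n)}},$$

*with equality if and only if $n\le2m$ and $3$ divides $m+n$. In particular, $\mathrm{App}(\mathbb V_{\mathbb C}(3;2,3,3))=1/2$.*

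*Proof.* Apply Lemma 4.1 to a contractive $[\mathbf A|\mathbf B]$ and to $[\mathbf B|\mathbf A]$. Adding the two inequalities gives $\Phi_{\mathbb C}(2,m,n)\le2(m+n)/3$.

If equality holds, then both inequalities are equalities for an extremal tensor. Hence $\|\mathbf A\|_F^2=(m+n)/3$, and this number is an integer. The bound $\Phi_{\mathbb C}(2,m,n)\le2m$ then gives $n\le2m$.

Conversely, suppose that both conditions hold. Let $\mathbf A(\mathbf x)$ be block diagonal, with $(2n-m)/3$ blocks $(x_1\ \ x_2)$ and $(2m-n)/3$ blocks $(x_1\ \ x_2)^T$. This defines a contractive $2\times m\times n$ tensor of squared norm $2(m+n)/3$. □

**Corollary 4.3.** *Let $m\le n\le2m$. Then*

$$2q+\tfrac14\le\Phi_{\mathbb C}(2,m,n)<2q+\tfrac23\quad\text{if }m+n=3q+1,$$

$$2q+1\le\Phi_{\mathbb C}(2,m,n)<2q+\tfrac43\quad\text{if }m+n=3q+2.$$

*Proof.* The upper bounds follow from Theorem 4.2. In the first case $n\le2m-2$. Take the construction above for $(m-2,n-2)$, and add a contractive $2\times2\times2$ block of squared norm $9/4$, which exists by [3]. In the second case $n\le2m-1$. Take the construction for $(m-1,n-1)$, and add the $1\times1$ block $(x_1)$. □

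## 5 Conclusions

We have determined the best rank-1 approximation ratio of every real third order tensor space with one dimension at most eight. In each case a truncated block sum of octonion multiplication tensors is extremal. The same formula fails for $10\times16\times16$, and we do not know whether it holds for all $9\times m\times n$ spaces.

Over the complex field, we have found the ratio of the $2\times m\times n$ spaces with $m\le n\le2m$ and $3\mid m+n$. For the other two residues of $m+n$, Corollary 4.3 locates the inverse square of the ratio within $5/12$, but we have not determined its exact value.
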